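# Optimal Sensitivity in Near-Critical Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the opinion dynamics with attention feedback of Bizyaeva, Franci and Leonard detect the onset of a signal in noise, compared with the best centralized observer. We answer for identical agents, any number of options, and undirected networks with a simple critical eigenvalue. We take a near-critical, small-opinion limit followed by a limit of rare false alarms, with a signal of known size aligned with the centrality vector. Constant attention reaches an efficiency of 81.45%. With feedback and a tunable decision threshold, the answer changes abruptly at Hill exponent $n=1/2$. Below it, efficiency is bounded away from 100% over all networks. At $n=1/2$, every network can be tuned arbitrarily close to 100%. Above it, no single network can, and a sequence of networks can only if its centralities obey a form of Zipf's law. In this range the least loss with $m$ levels of centrality is $\exp(-(2\pi+o(1))\sqrt{m/n})$. In the same range, cooperative agents on power-law random graphs with large degrees and slowly growing degree spread are asymptotically optimal exactly when the degree exponent is $5/2$. If the decision is instead the point of no return of a cascade, the least loss over all networks is of order $1/(1+n)$.

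## I. Introduction

A fish school watching for a predator and a robot team watching for a fault have the same problem. Each member receives weak and noisy evidence. The group must react soon after something happens, and it must rarely react when nothing has.

Bizyaeva, Franci and Leonard [1] proposed a mechanism for this. Agents exchange saturated opinions near a bifurcation, and each agent raises its attention according to a Hill function of the opinions it sees. The feedback creates an adjustable threshold: small inputs are rejected and larger ones set off an opinion cascade. Related work connects such thresholds to eigenvector centrality [2], [3] and to linear threshold models [4]. These results describe which inputs start a cascade. In noise, however, any threshold is eventually crossed, and lowering it buys speed at the price of false alarms.

This raises three questions. How close can attention feedback come to the best possible trade-off between delay and false alarms? Which Hill exponent should be used? Does the structure of the network matter once the signal is matched to it?

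The best trade-off is known from quickest change detection [5]. It is attained to first order by the cumulative sum (CUSUM) test [6], while a linear leaky integrator reaches only about 81% of it [7]. Distributed detectors have been designed by combining local CUSUM statistics through consensus [8]. Decision-making models have also been compared with optimal sequential tests [9], [10], and delay and false alarms have been studied in collective escape [11]. Here the dynamics are those of [1], and only their parameters and the graph may be chosen. To our knowledge their detection efficiency has not been determined before.

We make four contributions. All concern undirected networks with a simple critical eigenvalue, in the iterated limit of Section III-C. The last three concern aligned signals of known size.

1) We derive an exact formula for the efficiency, for any number of options. Apart from an alignment factor, the network enters only through a distribution of local centralities.

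2) We prove a trichotomy at Hill exponent $1/2$. For steeper Hill functions, efficiency can approach one only on networks with Zipf-distributed centralities. In a class of large-degree power-law graphs this singles out the exponent $5/2$.

3) For these steeper functions we find the best rate at which the loss decays with the number of centrality levels, including the constant in the exponent.

4) We determine, up to constant factors, the least loss when the decision must be the onset of a self-sustained cascade.

Section II fixes notation. Section III states the model and the efficiency formula. Sections IV, V and VI treat the Hill exponent, the number of levels and cascades. Section VII discusses limitations. The longer proofs are in the Appendix.

## II. Notation

There are $N_{\rm a}$ agents and $N_{\rm o}\ge2$ options. The orthogonal projection of $\mathbb R^{N_{\rm o}}$ onto $\mathbf 1^\perp$ is $P_0$, and $\mathcal I$ is the identity matrix. Norms of vectors and arrays are Euclidean, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$. Graphs are undirected and unweighted, without self-loops. The adjacency matrix is $A=[a_{ik}]$, and $[\bar a_{ik}]=A+\mathcal I$.

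A *rescaling* of a measure on $(0,\infty)$ is a positive multiple of its image under a dilation $r\mapsto hr$, $h>0$. For a Hill exponent $n>0$ we write $p=2n$ and $a=1/p$.

## III. Opinion Dynamics as a Change Detector

### A. The Model with Noisy Inputs

Agent $i$ has opinion $Z_i=(z_{ij})_j\in\mathbf 1^\perp$ and attention $u_i$. We use the homogeneous model of [1], with an input that consists of white noise and a signal $b_i\in\mathbf 1^\perp$ appearing at an unknown time $t_0$:

$$
\begin{aligned}
\mathrm dZ_i&=P_0F_i\,\mathrm dt+b_i\mathbb 1_{\{t\ge t_0\}}\mathrm dt+\sigma\,\mathrm dW_i,\\
F_{ij}&=-dz_{ij}+u_i\Big(S_1\big(\alpha z_{ij}+\gamma\textstyle\sum_ka_{ik}z_{kj}\big)+\sum_{l\ne j}S_2\big(\beta z_{il}+\delta\sum_ka_{ik}z_{kl}\big)\Big).
\end{aligned}\tag{1}
$$

The $W_i$ are independent standard Brownian motions in $\mathbf 1^\perp$, and $d>0$. The functions $S_1,S_2$ are smooth and bounded, with value $0$ and slope $1$ at the origin. The attention law is also that of [1], with fixed $\tau_u>0$:

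$$
\tau_u\dot u_i=-u_i+S_u\Big(\frac1{N_{\rm o}}\sum_k\bar a_{ik}\|Z_k\|^2\Big),\qquad
S_u(y)=\underline u+(\bar u-\underline u)\frac{y^n}{y_{th}^n+y^n}.\tag{2}
$$

Initially $Z_i=0$ and $u_i=\underline u$. Attention is a bounded functional of the opinion path, so Girsanov's theorem gives a solution that is unique in law.

**Assumption 1.** The largest eigenvalue $\lambda$ of $M=(\alpha-\beta)\mathcal I+(\gamma-\delta)A$ is positive and simple.

A *network* means a graph and gains satisfying Assumption 1. Let $v$ be a unit eigenvector for $\lambda$. Opinions form along $v$ at the critical attention $u^*=d/\lambda$ [1]. The vector $v$ is the agreement centrality for cooperative agents ($\gamma>\delta$) and the disagreement centrality for competitive agents ($\gamma<\delta$).

The *local centrality* of agent $i$ is
$$r_i=\Big(\sum_k\bar a_{ik}v_k^2\Big)^{1/2}.$$
The *centrality distribution* $\mu$ is the probability measure on $(0,\infty)$ that puts mass $v_i^2$ at $r_i$.

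### B. Delay, False Alarms and the Centralized Benchmark

The group decides when some agent becomes opinionated, at time
$$T=\inf\{t:\max_i\|Z_i(t)\|\ge z_{th}\}.$$
Write $\mathbb E_{t_0}$ for expectation with onset time $t_0$, where $t_0=\infty$ means no signal. Following Shiryaev [5], define
$$
\mathcal T=\mathbb E_\infty T,\qquad \mathcal D=\frac1{\mathcal T}\int_0^\infty\mathbb E_{t_0}(T-t_0)^+\,\mathrm dt_0 .
$$
Thus $\mathcal T$ is the mean time to a false alarm. The quantity $\mathcal D$ is the mean delay when the system is reset after each false alarm and the signal arrives in the distant future.

Let $I=\|b\|^2/(2\sigma^2)$. For an observer who sees all inputs and knows $b$, the least possible value of $I\mathcal D$ is $(1+o(1))\log(I\mathcal T)$ as $I\mathcal T\to\infty$ [5]. We therefore measure the network by the ratio $\log(I\mathcal T)/(I\mathcal D)$.

### C. Efficiency in the Near-Critical Regime

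Weak signals must be integrated for a long time, so we keep attention near $u^*$ and opinions small. Fix $\theta\in(0,1)$, $h>0$, $\rho>0$ and a nonzero array $B$ with rows $B_i\in\mathbf 1^\perp$. Set

$$
\begin{gathered}
\bar u=u^*(1+\varepsilon\theta),\qquad \underline u=\bar u-\varepsilon u^*,\qquad y_{th}=\varepsilon^4/N_{\rm o},\\
z_{th}=\varepsilon^2h\max_i|v_i|,\qquad b=d\varepsilon^3B,\qquad\sigma^2=d\varepsilon^5\rho^2 .
\end{gathered}\tag{3}
$$

We first let $\varepsilon\to0$. We then let $\rho\to0$, which makes false alarms rare.

A collective opinion of scaled size $s$ turns out to feel the restoring force
$$
g(s)=s\Big(\int\frac{\mu(\mathrm dr)}{1+(rs)^p}-\theta\Big).\tag{4}
$$
The bracket decreases strictly from $1-\theta$ to $-\theta$. Its zero $s^*$ is the *point of no return*: beyond it opinions grow without input, and a cascade is under way. We require the decision to be made by then, so $h\le s^*$ throughout.

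**Theorem III.1 (Efficiency Formula).** *Consider (1)–(3) under Assumption 1, with $h\le s^*$. Let $\omega=\|\sum_iv_iB_i\|$. Then*
$$
\lim_{\rho\to0}\lim_{\varepsilon\to0}\frac{\log(I\mathcal T)}{I\mathcal D}=\frac{\omega^2}{\|B\|^2}\,\mathcal E,\qquad
\mathcal E=\frac{4\int_0^hg(s)\,\mathrm ds}{\omega^2\int_0^h(\omega-g(s))^{-1}\mathrm ds},\tag{5}
$$
*if $\omega>\max_{[0,h]}g$. Otherwise the limit is zero, and we set $\mathcal E=0$.*

The proof is in Appendix A. The factor $\omega^2/\|B\|^2$ is at most one. It equals one when the signal is *aligned*, meaning that $B_i=\omega v_i\mathbf e$ for a unit vector $\mathbf e$. The agents need not know $\mathbf e$, which specifies the options that the signal favors.

We define the *efficiency of a network* as
$$\eta_n=\sup_{\theta,h,\omega}\mathcal E .$$
Optimizing over $\omega$ amounts to matching the input gain to the known size of the signal. The *loss* is $1-\eta_n$.

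**Example III.1 (Constant Attention).** For $u_i\equiv u^*(1-\varepsilon)$, the same proof applies with $g(s)=s$. Writing $h=\omega(1-e^{-x})$, the best efficiency on any network is
$$\eta_{\rm lin}=\max_{x>0}\,2(1-e^{-x})^2/x=0.8145\ldots$$
This is the known efficiency of a linear leaky integrator [7].

## IV. Hill Exponent and Optimal Sensitivity

In this section we show that efficiency is near one only when the restoring force is nearly constant. We then determine when attention feedback can make it so.

### A. Efficient Profiles Are Flat

Define the *profile* $G(s)=2g(hs)/\omega$ on $[0,1]$. It has the form
$$
G(s)=sL(s),\qquad L(s)=\int\frac{\nu(\mathrm dr)}{1+(rs)^p}-\vartheta,\tag{6}
$$
where $\nu$ is a rescaling of $\mu$ and $\vartheta>0$. Call a profile *admissible* if $0\le G<2$ on $[0,1]$. The tunings with $\mathcal E>0$ give exactly the admissible profiles of the form (6).

**Lemma IV.1.** *An admissible profile satisfies $1-\mathcal E\ge\frac15\|1-G\|_2^2$. If also $G\le3/2$, then $1-\mathcal E\le4\|1-G\|_2^2$.*

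*Proof.* By (5), $\mathcal E=\int_0^1G\big/\int_0^1(2-G)^{-1}$. Moreover
$$(2-G)^{-1}-G=(1-G)^2/(2-G).$$
Hence $1/\mathcal E-1\ge\frac14\|1-G\|_2^2$, and the first claim follows because $\|1-G\|_2\le1$. For the second, use $\frac12\le(2-G)^{-1}\le2$. ∎

### B. A Trichotomy

A sequence of networks is *Zipfian* if its centrality distributions have rescalings $\nu_k$ such that
$$
\nu_k((x,y])\to y-x\qquad\text{for all }0<x<y.\tag{7}
$$
To see the reason for the name, suppose that $r_i$ is proportional to $|v_i|$. Then (7) says that the number of agents per unit of centrality $r$ is proportional to $r^{-2}$ over a diverging range. This is the density of Zipf's law, in which centrality is inversely proportional to rank.

**Theorem IV.2 (Trichotomy).** *The efficiency defined in Section III-C has the following properties.*

*A. **Shallow attention.** If $0<n<1/2$, the supremum of $\eta_n$ over all networks is less than one.*

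*B. **Critical attention.** If $n=1/2$, every network has $\eta_n=1$. Explicitly, $\mathcal E\to1$ as $h\to\infty$ with $\theta=h^{-2}$ and $\omega=2\int r^{-1}\mu(\mathrm dr)$.*

*C. **Steep attention.** If $n>1/2$, every network has $\eta_n<1$. If $\eta_n\to1$ along a sequence of networks, the sequence is Zipfian. Conversely, $\eta_n\to1$ if (7) holds and, for all large $k$, $\nu_k((0,y])\le3y/2$ for every $y>0$.*

The proof is in Appendix B. At $n=1/2$, an agent's remaining capacity for attention is asymptotically inversely proportional to the opinion it sees. The restoring force is then nearly constant. This is the continuous-time form of Crosier's multivariate CUSUM chart [12], which shrinks a running sum toward zero by a fixed amount.

For $n>1/2$ each agent saturates too quickly to produce this effect alone. The group can still produce it, because agents become attentive one after another, from the most central to the least. Condition (7) gives the required spacing.

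**Remark IV.1 (Regular Graphs).** The cascade theorem of [1] takes $n$ large. For cooperative agents on a connected regular graph, $\eta_n\to\eta_{\rm lin}$ as $n\to\infty$, so very steep feedback gains almost nothing there.

Indeed, $\mu$ has one atom, and after rescaling $g(s)=s(1-(s/s^*)^p)/(1+s^p)$. Put $s_0=\min\{1,h\}$. Uniformly in the tuning, $\int_0^hg\le(1+o(1))s_0^2/2$, and $g(s)\ge(1-o(1))s$ for $s\le(1-p^{-1/2})s_0$. Comparison with a linear force in (5) gives $\mathcal E\le(1+o(1))\eta_{\rm lin}$. Letting $h\to0$ gives $\eta_n\ge\eta_{\rm lin}$.

### C. Power-Law Networks

Fix $\chi>1$ and $c\in(0,1)$. For $N$ agents let $D=N^c$, and let $\kappa=\kappa_N\to\infty$ with $\kappa=N^{o(1)}$. Let $f_i$ be the $i/N$-quantile of the density proportional to $f^{-\chi}$ on $[1,\kappa]$. Join each pair of agents $i\ne k$ independently with probability $Df_if_k/N$. This is a random graph with given expected degrees [13]. The degrees follow a power law with exponent $\chi$ and range over a factor $\kappa$.

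**Corollary IV.2.1 (The Exponent 5/2).** *Fix $n>1/2$ and gains with $\gamma>\delta$. Almost surely these graphs satisfy Assumption 1 for large $N$. Almost surely $\eta_n\to1$ if $\chi=5/2$, and $\limsup\eta_n<1$ if $\chi\ne5/2$.*

The proof is in Appendix C. The value $5/2$ also appears in [13], as the exponent above which the largest hub determines the top eigenvalue. That effect is absent here, since the eigenvector is asymptotically proportional to the degrees for every $\chi$.

## V. Efficiency and the Number of Centrality Levels

A network has $m$ *levels* if $\mu$ has $m$ atoms. In particular $m\le N_{\rm a}$. The next theorem shows how much heterogeneity steep attention needs.

**Theorem V.1 (Root-Exponential Law).** *Fix $n>1/2$.*

*A. **Every network.** There is $c_n>0$ such that every network with at most $m$ levels satisfies*
$$1-\eta_n\ge c_nm^{-2}e^{-2\pi\sqrt{m/n}}.$$

*B. **Best networks.** For any gains with $\gamma>\delta$, there are connected networks with at most $m$ levels such that*
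$$1-\eta_n\le e^{-(2\pi-o(1))\sqrt{m/n}}\qquad(m\to\infty).$$

Thus the number of levels needed to reach a small loss $\ell$ is $(1+o(1))\,n\log^2(1/\ell)/(4\pi^2)$.

The proof, in Appendices D and E, rests on the fact that a mixture of $m$ Hill functions is a rational function of degree $m$ in $z=s^p$. A flat profile is then a rational approximation of $z^{-a}$. Root-exponential rates for such problems go back to Newman [14]. See [15] for integral norms and [16] for error bounds by Blaschke products. We use these classical ideas and give the arguments in full, since we need a weighted relative error and positive coefficients.

## VI. The Cost of Deciding by a Cascade

So far the decision threshold could lie well before the point of no return. Suppose now that the decision must be the onset of the cascade itself. Let $\hat\eta_n$ be the supremum of $\mathcal E$ over tunings with $h=s^*$.

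**Theorem VI.1 (Cost of a Cascade).** *There are absolute constants $c,C>0$ such that, for every $n>0$,*
$$\frac{c}{1+n}\le1-\sup_{\text{networks}}\hat\eta_n\le\frac{C}{1+n}.$$

The proof is in Appendix F. The restoring force must now stay flat and then fall to zero, and the Hill exponent limits how fast it can fall. Efficient cascades therefore need steep attention. By Remark IV.1, steep attention is not enough for cooperative agents on regular graphs.

## VII. Final Remarks

In the limit studied here, attention feedback can close the whole gap between a leaky integrator and the best centralized detector. It does so on every network at Hill exponent $1/2$, and on suitable heterogeneous networks at every larger exponent.

Our impossibility results concern the scaling (3). They do not cover attention that evolves as slowly as the collective opinion, decisions at opinions of order one, directed graphs, or multiple critical eigenvalues. The limits in Theorem III.1 are taken for a fixed network, before any limit in its size, and we give no rate for them. Finally, the sufficient condition in Theorem IV.2.C is stronger than the necessary one.

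## Appendix

### A. Proof of Theorem III.1

*Step 1: the limit $\varepsilon\to0$.* Put $X(t)=\varepsilon^{-2}Z(t/(\varepsilon d))$, a matrix with rows $X_i$. On the same time scale write $u_i=u^*(1-\varepsilon q_i)$. We measure $T$ and $t_0$ in this time. Then $I=\|B\|^2/(2\rho^2)$, and the products $I\mathcal T$ and $I\mathcal D$ are unchanged.

Let $K=M/\lambda$ and $\phi(x)=(1+x^p)^{-1}-\theta$. For $t\le T$ the matrix $X$ is bounded, and Taylor expansion gives
$$
\begin{aligned}
\mathrm dX&=\big[\varepsilon^{-1}(K-\mathcal I)X-\operatorname{diag}\{q\}KX+B\mathbb 1_{\{t\ge t_0\}}+O(\varepsilon)\big]\mathrm dt+\rho\,\mathrm dW,\\
\varepsilon d\tau_u\dot q_i&=-q_i+\phi\Big(\big(\textstyle\sum_k\bar a_{ik}\|X_k\|^2\big)^{1/2}\Big),\qquad q_i(0)=\phi(0).
\end{aligned}
$$
In particular $|q_i|\le1$. Split $X_i=v_i\xi+X_i^\perp$, with $\xi=\sum_iv_iX_i$. Fix $t_0\in[0,\infty]$ and $t_1<\infty$. Below, $o(1)$ means convergence to zero in probability, uniformly on $[0,t_1\wedge T]$.

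The restriction $J$ of $K-\mathcal I$ to $v^\perp$ is negative definite. By variation of constants, the bounded drift terms contribute $O(\varepsilon)$ to $X^\perp$. After integration by parts, the noise contributes $\rho$ times
$$e^{tJ/\varepsilon}W^\perp_t+\int_0^t\varepsilon^{-1}Je^{(t-s)J/\varepsilon}(W^\perp_s-W^\perp_t)\,\mathrm ds .$$
This is $O(\varepsilon^{1/3})$ times the $\frac13$-Hölder norm of $W$ on $[0,t_1]$. Hence $X^\perp=o(1)$.

The process $\xi$ has bounded drift, so its $\frac13$-Hölder norm is bounded in probability. Each $q_i$ is an exponential average over a time of order $\varepsilon$, and $\phi$ is uniformly continuous. Therefore $q_i=\phi(r_i\|\xi\|)+o(1)$.

Write $\sum_iv_iB_i=\omega\mathbf e$ with $\|\mathbf e\|=1$, and let $\tilde W=\sum_iv_iW_i$. Up to a drift error $o(1)$, the process $\xi$ solves
$$
\mathrm d\xi=\Big[-g(\|\xi\|)\frac{\xi}{\|\xi\|}+\omega\mathbf e\,\mathbb 1_{\{t\ge t_0\}}\Big]\mathrm dt+\rho\,\mathrm d\tilde W,\qquad\xi(0)=0.\tag{8}
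$$
This drift is Lipschitz because $\phi(x)$ and $x\phi'(x)$ are bounded. By Gronwall's inequality, $\xi$ differs by $o(1)$ from the exact solution of (8).

Let $T_x$ be the time at which that solution reaches norm $x$. For each small $x>0$, with probability tending to one,
$$T_{h-x}\wedge t_1\le T\wedge t_1\le T_{h+x}.$$
The noise in (8) is nondegenerate, so $T_{h\pm x}\to T_h$ almost surely as $x\to0$. Thus $T\to T_h$ in law.

Before $T$, both $\xi$ and its drift are bounded uniformly in $\varepsilon$ and $t_0$. A sufficiently large increment of $\tilde W$ over a unit interval therefore forces a decision. This gives $\mathbb P_{t_0}(T>t)\le Ce^{-ct}$, uniformly in $\varepsilon$ and $t_0$. By dominated convergence, $\mathcal T$ and $\mathcal D$ tend to the corresponding quantities for (8).

*Step 2: the limit $\rho\to0$.* We now work with (8). The potential $U(s)=\int_0^sg$ is strictly increasing on $[0,h]$. Without signal the diffusion is radially symmetric in dimension $N_{\rm o}-1$. Solving the radial Poisson equation gives, for bounded measurable $f$,
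$$
\mathbb E_\infty\int_0^{T_h}f(\|\xi\|)\,\mathrm dt=\frac2{\rho^2}\int_0^h\!\!\int_0^s\Big(\frac xs\Big)^{N_{\rm o}-2}e^{2(U(s)-U(x))/\rho^2}f(x)\,\mathrm dx\,\mathrm ds .
$$
With $f=1$, Laplace's method gives $\rho^2\log\mathcal T\to2U(h)$. With $f=\mathbb 1_{[x_0,h]}$ and $x_0>0$, the exponent is smaller by $2U(x_0)$. Hence the expected occupation measure of $\xi$, divided by $\mathcal T$, concentrates at the origin.

By the Markov property, $\mathcal D$ is the average of $D_\rho(x)$ under this normalized measure. Here $D_\rho(x)$ is the mean exit time from the point $x$ with the signal on. As $(x,\rho)\to(0,0)$, the path converges on bounded time intervals to $s(t)\mathbf e$, where $\dot s=\omega-g(s)$ and $s(0)=0$.

If $\omega\le\max_{[0,h]}g$, this path never reaches $h$. Then $D_\rho(x)\to\infty$, so $\mathcal D\to\infty$.

If $\omega>\max_{[0,h]}g$, the coordinate $\langle\xi,\mathbf e\rangle$ has drift at least $\omega-\max g$. Hence $D_\rho\le2h/(\omega-\max g)$ everywhere. By the Markov property the exit times have uniform exponential tails. The limiting path crosses the sphere transversally, so $D_\rho(x)$, and with it $\mathcal D$, tends to $\int_0^h(\omega-g)^{-1}$.

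Substituting $I=\|B\|^2/(2\rho^2)$ proves the theorem. ∎

### B. Proof of Theorem IV.2

*Part B.* For $p=1$ and the stated tuning,
$$G(s)=\frac2\omega\Big(\int\frac{hs}{1+rhs}\,\mu(\mathrm dr)-\frac sh\Big).$$
This is at most one and tends to one for every $s\in(0,1]$. In particular $G(1)>0$ for large $h$, so $G$ is admissible. Lemma IV.1 gives $\mathcal E\to1$.

*Part A and necessity in Part C.* Suppose that $\eta_n\to1$ along a sequence of networks. By Lemma IV.1 there are profiles $G_k=sL_k$, with measures $\nu_k$, that tend to $1$ in $L^2(0,1)$. The $L_k$ are decreasing, so $L_k(s)\to1/s$ for every $s\in(0,1)$.

Put $t=r^p/(1+r^p)$, and let $\tilde\nu_k$ be the image on $[0,1]$ of the measure $t(1-t)\nu_k$. For distinct $z,z'\in(0,1)$, (6) gives
$$
\frac{L_k(z^a)-L_k(z'^a)}{z'-z}=\int\frac{\tilde\nu_k(\mathrm dt)}{(1-t+tz)(1-t+tz')}.\tag{9}
$$
The integrand is continuous and at least one on $[0,1]$. Thus the masses of the $\tilde\nu_k$ are bounded. Let $\tilde\nu$ be a weak limit point. Pass to the limit in (9) and then let $z'\to1$:
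$$\frac{z^{-a}-1}{1-z}=\int\frac{\tilde\nu(\mathrm dt)}{1-t(1-z)}.$$
Expanding in powers of $1-z$ gives
$$
\int t^j\,\tilde\nu(\mathrm dt)=\frac{a(a+1)\cdots(a+j)}{(j+1)!},\qquad j\ge0.\tag{10}
$$
The first moment cannot exceed the mass. Hence $a(a+1)/2\le a$, that is, $n\ge1/2$. This proves Part A. The obstruction is the familiar restriction on powers in Löwner's theory [17].

Now let $p>1$. Let $H$ be a positive random variable with $\mathbb P(H>x)=(1+x^p)^{-1}$. Then
$$
\mathbb EH=\frac{\pi/p}{\sin(\pi/p)},\qquad\int\frac{\nu(\mathrm dr)}{1+(rs)^p}=\mathbb E\,\nu((0,H/s]).\tag{11}
$$
The measure $\mathrm dr/\mathbb EH$ gives $L(s)=1/s$ when $\vartheta=0$. Its associated measure on $[0,1]$ therefore has the moments (10). Moments determine a measure on $[0,1]$, so the whole sequence $\tilde\nu_k$ converges to it.

It follows that $\nu_k((x,y])\to(y-x)/\mathbb EH$, and the sequence is Zipfian. A constant sequence of networks is not Zipfian, because its number of atoms is bounded. Hence every network has $\eta_n<1$.

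*Sufficiency in Part C.* The two hypotheses imply $\nu_k((0,y])\to y$ for every $y>0$. Use (6) with $\nu=\nu_k/\mathbb EH$ and $\vartheta=1/k$. By (11), $G_k\le3/2$. By dominated convergence, $G_k(s)\to1$ for every $s\in(0,1]$. Thus $G_k$ is admissible for large $k$, and Lemma IV.1 applies. ∎

### C. Proof of Corollary IV.2.1

Let $f=(f_i)$, $\Lambda=D\|f\|^2/N$ and $\Lambda'=(D/N)\sum_kf_k^3$. Both numbers are at least $D$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for large $N$ and uniformly in $i$,
$$
(Af)_i=(1+O(D^{-1/3}))\Lambda f_i,\qquad\sum_ka_{ik}f_k^2=(1+O(D^{-1/3}))\Lambda'f_i.\tag{12}
$$
The matrix Bernstein inequality [18] gives
$$\mathbb P(\|A-\mathbb EA\|_{\rm op}\ge x)\le2N\exp\Big(-\frac{x^2}{2D\kappa^2+2x/3}\Big).$$
Hence, almost surely, $A$ differs from $(D/N)ff^T$ by $O(D^{2/3})$ in operator norm. Its top eigenvalue is $\lambda_1=(1+o(1))\Lambda$, and all others are $O(D^{-1/3}\lambda_1)$ in modulus. Assumption 1 follows.

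For fixed $j$ we have
$$\lambda_1^{-j}A^jf=\langle v,f\rangle v+O(D^{-j/3}\|f\|).$$
The error is $o(1)$ when $j$ is large enough. Since $A$ is nonnegative, (12) shows that entry $i$ of the left side is $(1+o(1))f_i$. Thus, up to common factors and uniformly in $i$, we have $v_i=(1+o(1))f_i$. The second part of (12) then gives $r_i=(1+o(1))\sqrt{f_i}$ in the same sense.

Consecutive quantiles differ by at most $N^{-1+o(1)}$. Substituting $f=r^2$ in $f^{2-\chi}\mathrm df$ gives a multiple of
$$r^{5-2\chi}\,\mathrm dr\quad\text{on }[1,\sqrt\kappa].\tag{13}$$
So a rescaling of $\mu$ is obtained from (13) by changing positions and masses by factors that are uniformly $1+o(1)$.

If $\chi=5/2$, dilating by $\kappa^{-1/4}$ and normalizing gives both hypotheses of the converse in Theorem IV.2.C.

If $\eta_n\to1$ along a subsequence, then rescalings of (13) satisfy (7) along it. Their supports eventually contain $[1,4]$. The ratio of their masses on $(2,4]$ and $(1,2]$ is then $2^{6-2\chi}$, and it must equal $2$. Hence $\chi=5/2$. ∎

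### D. Networks with Prescribed Centralities

**Lemma A.1.** *Fix gains with $\gamma>\delta$, and let $\nu$ consist of $m$ atoms in $(0,\infty)$. There are connected networks with at most $m$ levels whose centrality distributions have rescalings converging to $\nu$, atom by atom.*

*Proof.* Let $\nu$ have mass $c_j$ at $\sqrt{f_j}$. By rescaling and approximation, assume that $c_j$ and $f_j$ are rational and $f_j<1$. Choose an integer $Q$ such that all $Qf_jf_l/2$ are integers. Take $N\to\infty$ through values for which all $N_j=Nc_j/f_j^2$ are multiples of $Q$.

Form classes of $N_j$ agents, and divide each class into $Q$ equal cells indexed by $\mathbb Z_Q$. Join an agent of class $j$ to one of class $l$ when the cyclic distance between their cells lies in $[1,Qf_jf_l/2]$. The graph is connected, and each agent of class $j$ has $f_jf_lN_l$ neighbors in class $l$.

The vector equal to $f_j$ on class $j$ is therefore a Perron vector. Its eigenvalue $N\sum_lc_l$ tends to infinity, so Assumption 1 holds for large $N$. The mass of class $j$ is proportional to $N_jf_j^2=Nc_j$. Its squared local centrality is proportional to
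$$f_j^2+f_j\sum_lf_l^3N_l=(1+o(1))f_j\sum_lf_l^3N_l.\qquad\blacksquare$$

Under this convergence the force (4) converges uniformly on bounded intervals, and its zero $s^*$ converges. Thus $\mathcal E$ converges whenever $\omega>\max g$, both for fixed $h<s^*$ and for $h=s^*$. To construct efficient networks it is therefore enough to construct measures with finitely many atoms.

### E. Proof of Theorem V.1

Here $0<a<1$. Write
$$\langle f\rangle=\frac{\sin\pi a}{\pi}\int_0^\infty f(t)\,t^{-a}\,\mathrm dt,\qquad\text{so that}\qquad\langle(z+t)^{-1}\rangle=z^{-a}.$$
Let $\psi(y)=\log\coth(|y|/4)$. Then $\int_{\mathbb R}\psi=\pi^2$, and
$$\frac{\sqrt z+\sqrt{z'}}{|\sqrt z-\sqrt{z'}|}=e^{\psi(\log z-\log z')}.$$

**Lemma A.2.** *Fix $c>0$, and let $y_l=c\sqrt l$ for $1\le l\le J$. There is a constant $C$, depending only on $c$, such that*
$$\sum_{l\ne k}\psi(y_k-y_l)\le\frac{2\pi^2y_k}{c^2}+C.\tag{14}$$
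*Also, as $J\to\infty$, uniformly for $0\le y\le y_J-\log J$,*
$$\sum_l\psi(y-y_l)\ge\frac{2\pi^2y}{c^2}-o(\sqrt J).\tag{15}$$

*Proof.* We have $\psi(y)=\int_{|y|}^\infty|\psi'(t)|\,\mathrm dt$ and $\int_0^\infty2t|\psi'(t)|\,\mathrm dt=\pi^2$. For $y\ge0$, the condition $|y_l-y|\le t$ says that $l$ lies in
$$[(y-t)_+^2/c^2,\ (y+t)^2/c^2].$$
This interval has length between $4yt/c^2$ and $(4yt+t^2)/c^2$.

For $y=y_k$, the number of such $l\ne k$ is at most the length. Integration against $|\psi'|$ gives (14).

In the range of (15) and for $t\le\log J$, the interval lies in $[0,J]$. The number of indices is then at least its length minus one. Integrate over $[1/J,\log J]$, and use $\psi(1/J)=O(\log J)$ and $y=O(\sqrt J)$. ∎

*Proof of Part A.* Write an admissible profile as $G(s)=sR(s^p)$. By (6), there is a real polynomial $P$ of degree $m$ such that $P^2R$ is a polynomial of degree at most $2m$.

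Let $J=2m+2$, and take distinct positive $x_1,\dots,x_J$. The divided difference at these points annihilates $P^2R$. It also annihilates the polynomial $(P(z)^2-P(-t)^2)/(z+t)$. Applying it to $P(z)^2(z^{-a}-R(z))$ gives
$$
\Big|\sum_k\frac{P(x_k)^2(x_k^{-a}-R(x_k))}{\prod_{l\ne k}(x_k-x_l)}\Big|=\frac{\sin\pi a}\pi\,Q,\qquad
Q=\int_0^\infty\frac{P(-t)^2\,t^{-a}}{\prod_l(t+x_l)}\,\mathrm dt,\tag{16}
$$
where $0<Q<\infty$.

Consider
$$\Phi(\zeta)=\frac{P(\zeta^2)\,\zeta^{1/2-a}}{\prod_l(\zeta+\sqrt{x_l})}.$$
It is analytic in the right half-plane. It is $O(|\zeta|^{-3/2})$ at infinity and $O(|\zeta|^{-1/2})$ at zero, and $\int_{\mathbb R}|\Phi(iy)|^2\mathrm dy=Q$. Cauchy's formula and the Cauchy–Schwarz inequality give $|\Phi(\zeta)|^2\le Q/(4\pi\zeta)$ for $\zeta>0$. At $\zeta=\sqrt{x_k}$ this reads
$$P(x_k)^2\le\frac Q\pi\,x_k^a\prod_{l\ne k}(\sqrt{x_k}+\sqrt{x_l})^2 .$$
Inserting this in (16) and cancelling $Q$ yields
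$$
\sin\pi a\le\sum_k|1-G(x_k^a)|\exp\sum_{l\ne k}\psi(\log x_k-\log x_l).\tag{17}
$$

Take $c^2=4\pi^2/a$ in Lemma A.2. Put $s_k=e^{a(y_k-y_J)}$, and choose $x_k^a=ws_k$ with $w\in(0,1)$. By (14), the exponential in (17) is at most $e^{C+ay_k/2}$. By Cauchy–Schwarz,
$$\int_0^1|1-G(ws_k)|\,\mathrm dw\le s_k^{-1/2}\|1-G\|_2 .$$
Integrating (17) over $w$ therefore gives
$$\sin\pi a\le Je^{C+ay_J/2}\|1-G\|_2 .$$
Since $ay_J=2\pi\sqrt{(m+1)/n}$, Lemma IV.1 proves Part A. ∎

*Proof of Part B.* Take distinct positive $z_1,\dots,z_m$. Let $\mathcal V$ be the span of the functions $(t+z_l)^{-1}$, and for $z>0$ define
$$R(z)=\max_{f\in\mathcal V}\,\langle2f-(z+t)f^2\rangle .$$
The forms $\langle f^2\rangle$ and $\langle tf^2\rangle$ are finite and positive definite on $\mathcal V$. Choose a basis $f_j$ that is orthonormal for the first and orthogonal for the second. Then
$$
R(z)=\sum_{j=1}^m\frac{\langle f_j\rangle^2}{z+\langle tf_j^2\rangle},\qquad
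z^{-a}-R(z)=\min_{f\in\mathcal V}\Big\langle\frac{(1-(z+t)f)^2}{z+t}\Big\rangle.\tag{18}
$$
Thus $G_0(s)=sR(s^p)$ has the form (6), with at most $m$ atoms and $\vartheta=0$. Also $0<G_0\le1$ on $(0,\infty)$.

Let $\Pi(t)=\prod_l(t+z_l)$. The functions $1-(z+t)f$ in (18) are exactly the ratios $P/\Pi$ with $\deg P\le m$ and $P(-z)=\Pi(-z)$. Choose the polynomial
$$P(t)=\frac k2\Big[\prod_l(\sqrt{z_l}+i\sqrt t)^2+\prod_l(\sqrt{z_l}-i\sqrt t)^2\Big],$$
with the constant $k$ determined by $P(-z)=\Pi(-z)$. On $t\ge0$ we have $|P|\le|k|\Pi$, and
$$|k|\le2\prod_l\frac{|\sqrt{z_l}-\sqrt z|}{\sqrt{z_l}+\sqrt z}.$$
By (18),
$$0\le1-G_0(z^a)\le4\exp\Big(-2\sum_l\psi(\log z-\log z_l)\Big).$$

Apply (15) with $J=m$, $c^2=8\pi^2/a$ and $z_l=e^{y_l}$. Put $h=e^{a(c\sqrt m-\log m)}$. For $1\le s\le h$ we obtain $(1-G_0(s))^2\le e^{o(\sqrt m)}/s$. Consequently
$$\frac1h\int_0^h(1-G_0)^2\le\frac{1+e^{o(\sqrt m)}\log h}{h}=e^{-(ac-o(1))\sqrt m},\qquad ac=\frac{2\pi}{\sqrt n}.$$
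The profile $G(s)=G_0(hs)-\vartheta s$ is admissible for all sufficiently small $\vartheta>0$. Lemmas IV.1 and A.1 complete the proof. ∎

### F. Proof of Theorem VI.1

*Lower bound on the loss.* Let $G=sL$ be admissible with $h=s^*$, so that $L(1)=0$. Then $L(e^{-y})=\int_0^y\Delta$, where
$$\Delta(y)=p\int\frac{(re^{-y})^p}{(1+(re^{-y})^p)^2}\,\nu(\mathrm dr).$$
Differentiation gives $|\Delta'|\le p\Delta$. So $\Delta$ varies by a factor of at most $e$ on $[0,y_0]$, where $y_0=1/(1+p)$. Admissibility gives $L(e^{-y_0})<2e$. For $0\le y\le y_0$ we deduce
$$G(e^{-y})\le L(e^{-y})\le e\,\frac y{y_0}\,L(e^{-y_0})\le2e^2\frac y{y_0}.$$
Hence $G\le1/2$ on an interval whose length is at least a constant multiple of $y_0$. Lemma IV.1 gives the lower bound.

*Upper bound on the loss.* It suffices to treat $p\ge3$. Define $\nu$ by $\nu((0,y])=(y+1)\mathbb 1_{\{y\ge1\}}$, and take $\vartheta=1$. By (11), the function in (6) is
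$$G_0(s)=\mathbb E[H;H\ge s]-s\,\mathbb P(H<s).$$
We have $\mathbb EH=1+O(p^{-2})$ and $G_0\le\mathbb EH\le3/2$. For $s\le1$,
$$|1-G_0(s)|\le2s^p+O(p^{-2}).$$
Also $G_0(1)>0$, while $G_0(s)/s\le\frac32s^{-p}-\frac12$ for $s\ge1$. The positive zero $s^*$ of $G_0$ therefore lies in $[1,3^{1/p}]$. It follows that $\int_0^{s^*}(1-G_0)^2=O(1/p)$.

Approximate the distribution function of $\nu$ from below by step functions with finitely many jumps. By (11), the resulting functions (6) stay below $3/2$ and converge pointwise to $G_0$. Their positive zeros converge to $s^*$, because $L$ is strictly decreasing. Rescale so that the zero is at $1$, and apply Lemmas IV.1 and A.1. ∎
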